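# Exact tail behavior of regression M-estimators with power or logarithmic losses, for almost every design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We evaluate the finite-sample tail-behavior measure of non-studentized M-estimators in the linear model with a fixed $n\times p$ design, $n\ge p+2$. The error density is symmetric, with algebraic or exponential tails. The loss has a regularly varying derivative and grows like $|z|^q$, $0<q\le1$, or like $(\ln|z|)^\gamma$, $\gamma>0$. In each case the limit of the measure is found for Lebesgue-almost every design. For logarithmic losses and algebraic tails it is given by a closed formula, and it can be nearly twice the breakdown number. These limits replace the lower bound of Jurečková (2012). They also show that this bound can fail under light tails, and for losses growing more slowly than the logarithm. Truncated $k$-step versions inherit the limit of their initial estimator.

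**Keywords:** breakdown point, M-estimator, regular variation, tail behavior

**AMS subject classifications:** 62F35, 62J05, 60F10

## 1. Introduction

Let the observations $Y=(Y_1,\dots,Y_n)^\top$ follow the linear model
$$Y=X\beta+U. \tag{1.1}$$
Here $X$ is a fixed $n\times p$ matrix of rank $p<n$ with rows $x_i^\top$. The errors $U_i$ are independent, with a common symmetric distribution function $F$ and density $f$. By an M-estimator we mean any measurable choice of a global minimizer
$$T_n\in\arg\min_{b\in\mathbb R^p}\sum_{i=1}^n\rho(Y_i-x_i^\top b). \tag{1.2}$$

For fixed $n$, one may ask how many times faster, on the logarithmic scale, the tail of $T_n$ decreases than the tail of $F$. Jurečková [4] introduced this ratio for location estimators. He, Jurečková, Koenker and Portnoy [3] carried it over to regression and studied it for least squares. Under algebraic tails they tied it to the breakdown point of the $L_1$-estimator and of M-estimators with $\rho$ close to $|z|$. Kušnier and Mizera [7] proved related inequalities for translation and scale equivariant location estimators.

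Mizera and Müller [8] characterized the breakdown behavior of (1.2) for a much wider class of losses, including redescending ones. For that class, Jurečková [5, Theorem 2.2] stated that a breakdown-type number $m_*$ bounds the tail behavior from below, under heavy and light tails alike. More recently, Okamura [9, Theorem 1.5] bounded the tail of the Student location maximum likelihood estimator for large $n$. In the present terms his result is a lower bound that is linear in $n$ and smaller than $n/4$.

Our aim is to find the limit itself.

- For algebraic tails and losses of order $(\ln|z|)^\gamma$, Theorem 2.1 gives a closed formula. It involves the design only through the smallest number $d$ of nonzero coordinates of a nonzero vector $Xb$. We assume $d\ge3$, and for $\gamma<1$ also that the design is in general position. If $\gamma\ge1$ and $d\ge4$, the limit is strictly larger than both $m_*$ and the breakdown number.
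- For algebraic tails and losses of order $|z|^q$, the limit is a breakdown-type number for almost every design (Theorem 2.2). This extends a result of [3] and is included to complete the picture.
- For exponential tails, Theorem 2.3 identifies the limit for almost every design as the value of a finite-dimensional minimization. For the $L_1$-estimator, $m_*$ is then an upper bound. For the Cauchy M-estimator of location the limit equals 2 for every $n\ge3$.

In particular, the bound of [5] is not valid in the generality in which it was stated; see Remarks 2.2 and 2.4. Section 3 transfers the results to one-step and $k$-step versions.

## 2. Tail behavior of M-estimators

Put $N=\{1,\dots,n\}$, $V=\{Xb:b\in\mathbb R^p\}$ and $\|v\|=\max_i|v_i|$. The measure proposed in [3] is
$$B(a,T_n)=\frac{-\ln P_\beta\{\|X(T_n-\beta)\|>a\}}{-\ln(1-F(a))}. \tag{2.1}$$
All limits of $B$ are taken as $a\to\infty$ with $n$ fixed. The vector $\hat v=X(T_n-\beta)$ minimizes $\sum\rho(U_i-v_i)$ over $V$, so we set $\beta=0$ throughout.

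The result of [5] concerns even, unbounded, absolutely continuous losses that are nondecreasing on $[0,\infty)$, subadditive up to a constant, and have a bounded derivative. It asserts that if $0<F<1$ and
$$\ln(1-F(a+c))\sim\ln(1-F(a))\quad\text{for every }c>0, \tag{2.2}$$
then
$$\liminf B(a,T_n)\ge m_*=\min\Big\{|M|:\ \sum_{i\in M}\rho(v_i)\ge\sum_{i\notin M}\rho(v_i)\ \text{ for some }v\in V\setminus\{0\}\Big\}. \tag{2.3}$$

We consider two families of densities, defined by their behavior as $z\to\infty$:
$$\text{algebraic tails:}\qquad -\ln f(z)\sim(\alpha+1)\ln z,\qquad \alpha>0; \tag{2.4}$$
$$\text{exponential tails:}\qquad -\ln f(z)\sim c_0z^r,\qquad c_0,r>0. \tag{2.5}$$
The denominator of (2.1) is then equivalent to $\alpha\ln a$ or to $c_0a^r$, respectively. Both families satisfy (2.2).

Condition (i) below is always assumed. Conditions (ii) and (iii) are used only where stated.

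**(i)** $\rho$ is even, locally absolutely continuous, unbounded and nondecreasing on $[0,\infty)$, with $\rho(0)=0$. For some $L$, $\rho(z_1+z_2)\le\rho(z_1)+\rho(z_2)+L$ for all $z_1,z_2$.

**(ii)** $\psi=\rho'$ is eventually positive and regularly varying at infinity with index $q-1$, where $0\le q\le1$.

**(iii)** $\rho(a^u)/\rho(a)\to u^\gamma$ for $0<u<1$, where $0<\gamma\le\infty$ and $u^\infty=0$.

By Karamata's theorem [1], (ii) makes $\rho$ regularly varying with index $q$. If $q>0$, then $\rho(az)/\rho(a)\to|z|^q$ uniformly on compact sets, and (iii) holds with $\gamma=\infty$.

The $L_1$ and Huber losses have $q=1$, and $(1+z^2)^{q/2}-1$ has index $q>0$. The Cauchy and Student losses $\ln(1+z^2/c)$ have $q=0$ and $\gamma=1$. The loss $(\ln(e+z^2))^\gamma-1$ has $q=0$ and any prescribed finite $\gamma$. All of these satisfy the assumptions of [5].

For $A\subset N$, let $\operatorname{rk}A$ be the rank of the rows $x_i$, $i\in A$. A *basis* is a set $J$ with $|J|=\operatorname{rk}J=p$. The *elemental fit* $v^J(y)$ is the element of $V$ that agrees with $y$ on $J$. Put
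$$d=\min_{v\in V\setminus\{0\}}|\{i:v_i\ne0\}|. \tag{2.6}$$
A set of rank less than $p$ thus has at most $n-d$ elements. The design is in *general position* if every set of $p$ indices is a basis, and then $d=n-p+1$. "Almost every design" refers to Lebesgue measure on the $n\times p$ matrices. Almost every design is in general position.

### 2.1. Algebraic tails and logarithmic losses

Let $0<\gamma<\infty$ and $d\ge3$. Put $G(x,y)=x(y/x)^{1/\gamma}$ for $x>0$, $y\ge0$. For integers $k$ define
$$\Phi(k)=k+\frac{k-1-G(k-1,\,2k-d)}{\alpha},\qquad d/2\le k\le d-1,$$
$$\Psi(k)=k+\frac{k-1}{\alpha}+G(d-1-k,\,d-2k),\qquad 1\le k\le d/2,$$
and let
$$\tau=\begin{cases}\min_k\Phi(k)&\text{if }\gamma\ge1,\\ \min_k\Psi(k)&\text{if }\gamma<1.\end{cases} \tag{2.7}$$
Since $\Phi(d-1)=\Psi(1)=d-1$, we always have $\tau\le d-1$.

**Theorem 2.1.** *Assume (2.4), (i), (iii) with $\gamma<\infty$, and $d\ge3$. Then $\limsup B(a,T_n)\le\tau$. If $\gamma\ge1$, or if the design is in general position, then*
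$$\lim B(a,T_n)=\tau.$$
*In particular, for $\gamma=1$ and every design with $d\ge3$,*
$$\lim B(a,T_n)=\Big\lceil\frac d2\Big\rceil+\frac{\lfloor d/2\rfloor-1}{\max(\alpha,1)}. \tag{2.8}$$

Three effects combine to produce an estimation error of size $a$. Some $k$ observations are of size $a$. They lie close to a common hyperplane, at distances $a^{t_j}$. The other observations are dispersed at scales $a^{u_i}$, which weakens their hold on the fit. The following lemma finds the most probable combination.

**Lemma 2.1.** *Let $k\ge1$, and let $t_1,\dots,t_{k-1},u_1,\dots,u_l\in[0,1]$ satisfy*
$$\sum_jt_j^\gamma\le2k-d+\sum_iu_i^\gamma. \tag{2.9}$$
*If $\gamma<1$ and $k\le d-2$, suppose also that $l=d-1-k$. Then*
$$C:=k+\sum_iu_i+\frac1\alpha\sum_j(1-t_j)\ge\tau.$$

**Proof.** For $\gamma\ge1$ we use three elementary facts.

- If numbers $s_i\in[0,1]$ have sum $m+\theta$, with $m$ an integer and $0\le\theta<1$, then $\sum s_i^\gamma\le m+\theta^\gamma$.
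- $G(x+1,y+1)\ge G(x,y)+1$, because $G$ is homogeneous and concave.
- For $c\ge0$, the function $\theta\mapsto(c+\theta^\gamma)^{1/\gamma}$ is convex.

For $\gamma<1$ the two inequalities are reversed and the last function is concave.

*Case $\gamma\ge1$.* Write $\sum u_i=m+\theta$ as above and put $k'=k+m$. We may assume $k'\le d-2$, since otherwise $C\ge d-1$. Append $m$ ones to the $t_j$. There are now $k'-1$ of them, and $\sum t_j^\gamma\le2k'-d+\theta^\gamma$. This forces $k'\ge d/2$. By Jensen's inequality,
$$C\ge k'+\theta+\frac{k'-1-G(k'-1,\,2k'-d+\theta^\gamma)}{\alpha}.$$
The right side is concave in $\theta\in[0,1]$. It equals $\Phi(k')$ at $\theta=0$ and is at least $\Phi(k'+1)$ at $\theta=1$. Hence $C\ge\tau$.

*Case $\gamma<1$.* We may assume $k\le d-2$. Write $\sum t_j=m+\theta$ and put $k'=k-m$, so that $k'\ge1+\theta$. Append $m$ ones to the $u_i$. There are now $d-1-k'$ of them, and
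$$\sum u_i^\gamma\ge d-2k'+\theta^\gamma,\qquad C=k'+\sum u_i+\frac{k'-1-\theta}{\alpha}.$$
If $k'>d/2$, put $k_0=\lfloor d/2\rfloor$. Then $C\ge k_0+1+(k_0-1)/\alpha\ge\Psi(k_0)$, because $G(d-1-k_0,d-2k_0)\le1$.

If $k'\le d/2$, Jensen's inequality gives
$$C\ge k'+\frac{k'-1-\theta}{\alpha}+G(d-1-k',\,d-2k'+\theta^\gamma).$$
The right side is concave in $\theta$ and equals $\Psi(k')$ at $\theta=0$. If $\theta>0$, then $k'\ge2$, and the value at $\theta=1$ is at least $\Psi(k'-1)$. Again $C\ge\tau$. □

**Proof of Theorem 2.1.** Replacing $a$ by a power of $a$ extends (iii) to all $u>0$. By monotonicity, for $u\ge0$,
$$\rho(z)/\rho(a)\to u^\gamma\quad\text{whenever}\quad\max(1,|z|)=a^{u+o(1)}. \tag{2.10}$$

**The lower bound.** Assume that $\gamma\ge1$ or that the design is in general position. Suppose that $\sigma>0$ and that
$$P(a<\|\hat v\|\le2a)\ge a^{-\alpha\sigma}$$
along a sequence $a\to\infty$. We shall show that $\sigma\ge\tau$. For each $\sigma<\tau$ the reverse inequality then holds for all large $a$, and summation over $a,2a,4a,\dots$ gives $\liminf B\ge\tau$.

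*Step 1: fixing the orders of magnitude.* Let $e=Y-\hat v$ and fix $K>\max(\sigma,1)$. The event $\|Y\|>a^K$ has probability $a^{-\alpha K+o(1)}$ and may be discarded. Split what remains of $\{a<\|\hat v\|\le2a\}$ according to the integer parts of the numbers $\ln\max(1,|Y_i|)$ and $\ln\max(1,|e_i|)$. There are $O((\ln a)^{2n})$ pieces.

Along a subsequence we therefore obtain pieces $\mathcal E_a$ with $P(\mathcal E_a)\ge a^{-\alpha\sigma-o(1)}$, and constants $u_i,w_i\ge0$, such that uniformly on $\mathcal E_a$
$$\max(1,|Y_i|)=a^{u_i+o(1)},\qquad\max(1,|e_i|)=a^{w_i+o(1)}.$$
Put $M=\{i:u_i\ge1\}$ and $k=|M|$.

*Step 2: comparison with two elemental fits.* Choose a basis $J$ greedily, scanning the rows in order of increasing $w_i$. Each $x_i$ is then a linear combination of rows $x_j$ with $j\in J$ and $w_j\le w_i$. So the residual vector $Y-v^J(Y)=e-v^J(e)$ vanishes on $J$, and its $i$-th coordinate is at most $a^{w_i+o(1)}$ in modulus. Minimality of $\hat v$ and (2.10) give $\sum_Nw_i^\gamma\le\sum_{N\setminus J}w_i^\gamma$. Thus $w_j=0$ for $j\in J$.

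Choose a basis $I$ in the same way from the $u_i$. Comparison with $v^I(Y)$ gives $\sum_Nw_i^\gamma\le\sum_{N\setminus I}u_i^\gamma$. Since $|Y_i-e_i|\le2a$, we have $u_i=w_i$ whenever either exceeds 1. Cancelling these excesses, we get
$$\sum_{i\in N}\min(w_i,1)^\gamma\le k+\sum_{i\notin M\cup I}u_i^\gamma. \tag{2.11}$$
If the design is in general position and $k\le d-2$, then $I$ consists of indices of the $p$ smallest $u_i$ and is disjoint from $M$. The last sum then has $n-p-k=d-1-k$ terms.

*Step 3: linear relations involving the large observations.* For $0\le t<1$ let
$$A_t=\{i:w_i\le t\},\qquad W_t=\{s\in\mathbb R^n:\ X^\top s=0,\ s_i=0\text{ for }i\notin A_t\}.$$
As $A_t\supset J$, we have $\dim W_t=|A_t|-p$. On $A_t\setminus M$ we have $|\hat v_i|\le|Y_i|+|e_i|=o(a)$, whereas $\|\hat v\|>a$. Hence $\operatorname{rk}(A_t\setminus M)\le p-1$.

Restrict the vectors of $W_t$ to the coordinates in $M$, and let $h(t)$ be the dimension of the image. The kernel has dimension $\nu_t=|A_t\setminus M|-\operatorname{rk}(A_t\setminus M)$. Therefore
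$$h(t)=|A_t|-p-\nu_t=|A_t\cap M|-p+\operatorname{rk}(A_t\setminus M)\le k-1.$$
In particular $k\ge1$.

Adding $p-1-\operatorname{rk}(A_t\setminus M)$ suitable indices to $A_t\setminus M$ produces a set of rank $p-1$, which has at most $n-d$ elements. So $\nu_t\le n-d-p+1$, that is,
$$n-|A_t|\ge d-1-h(t). \tag{2.12}$$

The function $h$ is a nondecreasing, right-continuous step function on $[0,1)$. Write it as $h(t)=|\{j:t_j\le t\}|$ with $0\le t_1\le\dots\le t_{k-1}\le1$. Integrating (2.12) over $[0,1)$ with respect to $t^\gamma$ yields
$$\sum_{i\in N}\min(w_i,1)^\gamma\ge d-k+\sum_jt_j^\gamma.$$
Together with (2.11), this is (2.9) for the numbers $u_i$, $i\notin M\cup I$.

*Step 4: the probability of $\mathcal E_a$.* Let $t_1,\dots,t_m$ be those $t_j$ that are less than 1. Since $h(t_j)\ge j$, we can choose $s^j\in W_{t_j}$, $j\le m$, with linearly independent restrictions to $M$. Choose $M'\subset M$ of size $m$ such that the matrix $(s^j_i)_{j\le m,\,i\in M'}$ is invertible. These choices do not depend on $a$. On $\mathcal E_a$,
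$$|(s^j)^\top Y|=|(s^j)^\top e|\le a^{t_j+o(1)},\qquad j\le m.$$

Given the observations outside $M'$, these inequalities confine $(Y_i)_{i\in M'}$ to a parallelepiped of volume $a^{t_1+\dots+t_m+o(1)}$. On $\mathcal E_a$ these coordinates are at least $a^{1-o(1)}$ in modulus, so their joint density is at most $a^{-(\alpha+1)m+o(1)}$. For each $i\notin M'$, the restriction on $|Y_i|$ in Step 1 has probability at most $a^{-\alpha u_i+o(1)}$. By independence and Fubini's theorem,
$$\sigma\ge k+\sum_{i\notin M}u_i+\frac1\alpha\sum_{j=1}^{k-1}(1-t_j).$$
Lemma 2.1 now gives $\sigma\ge\tau$.

**The upper bound.** Let the design be arbitrary with $d\ge3$. Take $2\le k\le d-1$ and $t,u\in(0,1)$ such that
$$(k-1)t^\gamma+d-k<k+(d-1-k)u^\gamma. \tag{2.13}$$
We claim that
$$\limsup B(a,T_n)\le C:=k+(d-1-k)u+\frac{(k-1)(1-t)}{\alpha}. \tag{2.14}$$

Choose $v\in V$ with exactly $d$ nonzero coordinates, each of modulus at least 3. Inside its support choose disjoint sets $M$ and $R$ of sizes $k$ and $d-1-k$. The set $Z=N\setminus(M\cup R)$ has $n-d+1$ elements, and so has rank $p$.

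For $E\subset Z\cup R$ with $|E|<|R|$, let $V_E\subset\mathbb R^{Z\cup R}$ consist of the vectors that agree outside $E$ with an element of $V$. This subspace has dimension at most $p+|E|$. It cannot contain all vectors supported on $R$, because these and the restriction of $V$ together span a space of dimension $p+|R|$.

We can therefore pick $\eta\in\mathbb R^{Z\cup R}$ with support exactly $R$ that lies in no $V_E$. Take $\varepsilon>0$ so small that $|\eta_i|>2\varepsilon$ on $R$ and the maximum-norm distance from $\eta$ to each $V_E$ exceeds $2\varepsilon$. If $R$ is empty, this construction is not needed.

Fix $i_0\in M$ and $c$ with $P(|U_1|\le c)>0$, and put $\lambda=Y_{i_0}/v_{i_0}$. Consider the event
$$a\le\lambda\le2a,\qquad|Y_i-\lambda v_i|\le a^t\ \ (i\in M),\qquad|Y_i-a^u\eta_i|\le\varepsilon a^u\ \ (i\in R),\qquad|Y_i|\le c\ \ (i\in Z).$$
By (2.4), its probability is $a^{-\alpha C+o(1)}$. On this event,
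$$\sum_i\rho(Y_i-\lambda v_i)\le\big[(k-1)t^\gamma+d-k+o(1)\big]\rho(a).$$

Now let $v'\in V$ with $\|v'\|\le a$. Its residuals on $M$ are at least $a$ in modulus. For large $a$, at least $|R|$ of its other residuals exceed $\varepsilon a^u$ in modulus, since otherwise $\eta$ would be within $2\varepsilon$ of some $V_E$. Hence, uniformly in $v'$,
$$\sum_i\rho(Y_i-v_i')\ge\big[k+(d-1-k)u^\gamma+o(1)\big]\rho(a).$$
By (2.13), no such $v'$ is a minimizer. This proves (2.14).

The bound (2.14) extends to pairs $(t,u)\in[0,1]^2$ that give equality in (2.13). If $t>0$, decrease $t$ slightly. If $t=0$, equality forces $k\le d-2$ and $u<1$, and we increase $u$ slightly. In both cases a further small perturbation moves the pair into $(0,1)^2$.

The choice $u=0$, $t^\gamma=(2k-d)/(k-1)$ now gives $\Phi(k)$. The choice $t=0$, $u^\gamma=(d-2k)/(d-1-k)$ gives $\Psi(k)$ for $k\ge2$. Finally, $\Psi(1)=\Phi(d-1)$. Thus $\limsup B\le\tau$. □

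**Remark 2.1.** In (2.3), take a vector with $d$ nonzero coordinates and let $M$ index the $\lceil d/2\rceil$ of largest modulus. This shows that $m_*\le\lceil d/2\rceil$. The latter is the breakdown number (the least number of responses whose replacement causes breakdown) found in [8] for slowly varying losses.

For $1\le\gamma<\infty$ we have $\Phi(k)\ge k$, with strict inequality when $k\le d-2$. Hence, under (2.4),
$$\lim B(a,T_n)>\lceil d/2\rceil\ge m_*\qquad\text{for every design with }d\ge4.$$
For example, with the Cauchy loss, Cauchy errors and a design in general position, the limit is $n-p$ whenever $n\ge p+2$.

**Remark 2.2.** The value $\gamma=1$ is a sharp threshold. Take the location model with $n=5$ and $\rho(z)=(\ln(e+z^2))^\gamma-1$, $\gamma<1$. Then $m_*=3$, while
$$\lim B(a,T_n)=\min\{4,\ 2+1/\alpha+2^{1-1/\gamma}\}.$$
So for every $\gamma<1$, (2.3) fails for Student errors with sufficiently many degrees of freedom $\alpha$. For $\gamma=1/2$ and $\alpha=3$ the limit is $17/6$. The proof in [5] passes from $\rho(a)\le K\rho(y)$ to $|y|\ge K'a$, which is not permissible for slowly varying $\rho$.

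### 2.2. Algebraic tails and faster growing losses

With the convention $|z|^0=1$ for $z\ne0$ and $|0|^0=0$, let
$$m_q^-=\min\Big\{|M|:\ \sum_{i\in M}|v_i|^q\ge\sum_{i\notin M}|v_i|^q\ \text{ for some }v\in V\setminus\{0\}\Big\}.$$
Define $m_q^+$ in the same way with strict inequality. Moving one index into $M$ shows that $m_q^+\le m_q^-+1$. Also $m_0^-=\lceil d/2\rceil$ and $m_0^+=\lfloor d/2\rfloor+1$.

For a nonempty $A\subset N$, let $D_\lambda^A$ be the diagonal matrix that multiplies the coordinates in $A$ by $\lambda>0$. Polar coordinates in the rows indexed by $A$, together with Fubini's theorem, give the following fact.

**(N)** A Lebesgue measurable set of designs is null if, for every $X$ in general position, it contains $D_\lambda^AX$ for at most countably many $\lambda$.

**Theorem 2.2.** *Assume (2.4) and (i)–(iii) with $\gamma=\infty$. Then*
$$m_q^-\le\liminf B(a,T_n)\le\limsup B(a,T_n)\le m_q^+.$$
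*The two ends coincide for almost every design if $q>0$, and for odd $d$ if $q=0$.*

**Proof.** There is $c>0$ such that, for $|M|<m_q^-$ and all $v\in V$ of large norm,
$$\sum_{i\notin M}\rho(v_i)-\sum_{i\in M}\rho(v_i)\ge c\rho(\|v\|). \tag{2.15}$$
For $q>0$ this follows from the uniform convergence of $\rho(az)/\rho(a)$ and the compactness of the unit sphere of $V$. For $q=0$, compactness shows that at least $d$ coordinates satisfy $|v_i|\ge c'\|v\|$, for a fixed $c'>0$. The left side is then at least $(d-2|M|+o(1))\rho(\|v\|)$, and $d-2|M|\ge1$.

Fix $0<\varepsilon<1$ and let $M=\{i:|Y_i|>a^{1-\varepsilon}\}$. As in [5, 8], subadditivity gives
$$0\ge\sum_i\big[\rho(Y_i-\hat v_i)-\rho(Y_i)\big]\ge\sum_{i\notin M}\rho(\hat v_i)-\sum_{i\in M}\rho(\hat v_i)-2n\rho(a^{1-\varepsilon})-nL.$$
The last two terms are $o(\rho(a))$. By (2.15), for large $a$ the event $\|\hat v\|>a$ forces $|M|\ge m_q^-$. Hence $\liminf B\ge(1-\varepsilon)m_q^-$.

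Next take $M$ and $v$ attaining $m_q^+$. By minimality, $v_i\ne0$ on $M$. Put $a'=a^{1+\varepsilon}$ and consider the event
$$|Y_i-a'v_i|\le a\ \ (i\in M),\qquad|Y_i|\le a\ \ (i\notin M).$$
Its probability is $a^{-|M|(\alpha+\varepsilon(\alpha+1))+o(1)}$. On it, the criterion at $a'v$ is at most $\rho(a')(\sum_{i\notin M}|v_i|^q+o(1))$. At every vector of norm at most $a$, the criterion is at least $\rho(a')(\sum_{i\in M}|v_i|^q+o(1))$. Thus $\|\hat v\|>a$ on this event for large $a$. Letting $\varepsilon\downarrow0$ proves both bounds.

Finally, let $q>0$. If $m_q^-<m_q^+$, then for some nonempty $M$
$$\sup_{v\in V\setminus\{0\}}\frac{\sum_{i\in M}|v_i|^q}{\sum_{i\notin M}|v_i|^q}=1.$$
Replacing $X$ by $D_\lambda^MX$ multiplies this supremum by $\lambda^q$, so (N) applies. □

**Remark 2.3.** The numbers $m_q^-$ come from the breakdown theory of [8], and for $\rho$ close to $|z|$ Theorem 2.2 is essentially due to [3]. Taking $v$ of large norm in (2.3) shows that $m_*\le m_q^+$. So the limit is at least $m_*$ whenever the two ends coincide.

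### 2.3. Exponential tails

For $q>0$ and $\eta\in\mathbb R^n$, let $\Pi_q(\eta)$ be the set of minimizers of $\sum|\eta_i-v_i|^q$ over $v\in V$. For $q=0$ and a design in general position, let $\Pi_0(\eta)$ consist of the elemental fits $v^J(\eta)$ for which
$$\pi_J(\eta)=\prod_{i\notin J}|\eta_i-v_i^J(\eta)|$$
is smallest. These sets are nonempty and compact, and $\Pi_q(c\eta)=c\,\Pi_q(\eta)$ for $c>0$. With $S_r(\eta)=\sum|\eta_i|^r$, define
$$\kappa^-=\inf\{S_r(\eta):\ \|v\|\ge1\text{ for some }v\in\Pi_q(\eta)\},$$
$$\kappa^+=\inf\{S_r(\eta):\ \|v\|\ge1\text{ for all }v\in\Pi_q(\eta)\}.$$
Both numbers depend only on $X$, $q$ and $r$.

**Theorem 2.3.** *Assume (2.5), (i) and (ii). If $q=0$, let the design be in general position. Then*
$$\kappa^-\le\liminf B(a,T_n)\le\limsup B(a,T_n)\le\kappa^+.$$
*For each $q$ and $r$, almost every design satisfies $\kappa^-=\kappa^+$, and then $\lim B(a,T_n)=\kappa^-$.*

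The inequalities follow the pattern of the contraction principle of large deviations [2]. The work lies in identifying the estimator at large scales and in showing that ties among minimizers rarely matter.

**Lemma 2.2.** *Under the assumptions of Theorem 2.3, let $a\to\infty$ and $y/a\to\eta$ along a sequence. Let $\hat v$ minimize $\sum\rho(y_i-v_i)$ over $V$. Then $\hat v/a$ is bounded, and its limit points belong to $\Pi_q(\eta)$.*

**Proof.** Put $e=y-\hat v$. If $q>0$, then $\rho(e_i)\le n\rho(\|y\|)=O(\rho(a))$, and so $e_i=O(a)$. The assertion follows from the locally uniform convergence of $\rho(az)/\rho(a)$ to $|z|^q$.

Let $q=0$ and $g(a)=a\psi(a)$. The convergence $\psi(as)/\psi(a)\to1/s$ is uniform on compact subsets of $(0,\infty)$ [1]. Hence for $z\ne0$
$$\rho_a(z):=\frac{\rho(az)-\rho(a)}{g(a)}=\int_1^{|z|}\frac{\psi(as)}{\psi(a)}\,ds\to\ln|z|.$$
By monotonicity, $\rho_a(z_a)\to\ln z$ whenever $|z_a|\to z\in[0,\infty]$. Taking $z_a=0$ shows that $\rho(a)/g(a)\to\infty$. Put
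$$H(v)=\frac{\sum_i\rho(y_i-v_i)-(n-p)\rho(a)}{g(a)}.$$
Then $H(v^J(y))\to\ln\pi_J(\eta)$ for each $J$, so that
$$\limsup H(\hat v)\le\min_J\ln\pi_J(\eta)<\infty. \tag{2.16}$$

From any subsequence extract one along which each $|e_i|/a$ converges in $[0,\infty]$. Let $E$ be the set of indices with limit zero. We have
$$H(\hat v)\ge\sum_{i\notin E}\rho_a(e_i/a)+(p-|E|)\frac{\rho(a)}{g(a)}.$$
By (2.16), $|E|\ge p$. General position gives $\hat v/a\to v^J(\eta)$ for any $J\subset E$ of size $p$. If $|E|>p$, then $\pi_J(\eta)=0$, which is minimal. If $E=J$, the last display gives $\liminf H(\hat v)\ge\ln\pi_J(\eta)$, and $\pi_J(\eta)$ is minimal by (2.16). □

**Proof of Theorem 2.3.** Let $0<c<\kappa^-$. The set $\{S_r\le c\}$ is compact. By Lemma 2.2, for large $a$ the inequality $S_r(Y/a)\le c$ therefore implies $\|\hat v\|\le a$. For $0<c_1<c_0$, Markov's inequality gives
$$P(\|\hat v\|>a)\le\big(\mathbb E\exp(c_1|U_1|^r)\big)^n\exp(-c_1ca^r),$$
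and the expectation is finite. Thus $\liminf B\ge\kappa^-$.

Next take $\eta$ such that all members of $\Pi_q(\eta)$ have norm greater than 1. By homogeneity, the infimum of $S_r$ over such $\eta$ is $\kappa^+$. By Lemma 2.2, for small $\delta$ and large $a$, the event $\|Y/a-\eta\|\le\delta$ implies $\|\hat v\|>a$. By (2.5), this event has probability at least
$$\exp\Big\{-(c_0+o(1))\,a^r\sum_i(|\eta_i|+\delta)^r\Big\}.$$
Thus $\limsup B\le\kappa^+$.

It remains to prove that $\kappa^-=\kappa^+$ almost everywhere. We may assume general position. We need two observations.

*(a) The largest norm in $\Pi_q(\eta)$ is attained at an elemental fit.* This is trivial for $q=0$. For $q>0$, among the members of largest norm choose $v$ with the largest Euclidean length. If $v$ is not elemental, some nonzero $w\in V$ vanishes wherever $\eta_i=v_i$. The function $s\mapsto\sum|\eta_i-v_i-sw_i|^q$ is concave near $0$ and has a minimum there, so it is locally constant. Thus $v\pm sw\in\Pi_q(\eta)$ for small $s>0$. By convexity and maximality both have norm $\|v\|$, and one of them has greater Euclidean length than $v$. This is a contradiction.

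*(b) If $v\in V$ agrees with $\eta$ on a set $E$ of size $p+1$, then $\Pi_0(\eta)=\{v\}$ for almost all values of $(\eta_i)_{i\notin E}$.* Indeed, the smallest product is zero, so $\Pi_0(\eta)$ consists of the fits agreeing with $\eta$ in at least $p+1$ coordinates. An exact fit on another set of size $p+1$ imposes a linear equation in those coordinates. All its coefficients are nonzero by general position, and it involves an index outside $E$.

For a basis $J$, let $\kappa_J^-(X)$ be the infimum of $S_r(\eta)$ subject to $\|v^J(\eta)\|\ge1$ and $v^J(\eta)\in\Pi_q(\eta)$. Define $\kappa_J^+(X)$ likewise, but requiring $\Pi_q(\eta)=\{v^J(\eta)\}$. Both are finite, as one sees by taking $\eta\in V$. We have $\kappa^+\le\min_J\kappa_J^+$, and by (a), $\kappa^-=\min_J\kappa_J^-$. So it suffices to show that $\kappa_J^-=\kappa_J^+$ almost everywhere, for fixed $J$.

Write $D_\lambda=D_\lambda^J$. Let $\eta$ be feasible for $\kappa_J^-(X)$, let $\lambda>1$, and pass from $(X,\eta)$ to $(D_\lambda X,D_\lambda\eta)$. Fits and residuals are multiplied by $D_\lambda$. The norm of the $J$-fit does not decrease, and its criterion value is unchanged.

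If $q>0$, the criterion value of every other fit strictly increases. If $q=0$ and $\pi_J(\eta)>0$, the same is true, because $\pi_{J'}>0$ is multiplied by $\lambda^{|J\setminus J'|}$. In both cases the $J$-fit becomes the unique minimizer. If $q=0$ and $\pi_J(\eta)=0$, observation (b) achieves uniqueness by an arbitrarily small change of the coordinates outside $J$. Since $S_r(D_\lambda\eta)\le\lambda^rS_r(\eta)$, in all cases
$$\kappa_J^+(D_\lambda X)\le\lambda^r\kappa_J^-(X),\qquad\lambda>1.$$

Put $\phi^\pm(\lambda)=\lambda^{-r}\kappa_J^\pm(D_\lambda X)$. Then $\phi^-\le\phi^+$, and $\phi^+(\lambda')\le\phi^-(\lambda)$ whenever $\lambda'>\lambda>0$. The open intervals $(\phi^-(\lambda),\phi^+(\lambda))$ are therefore pairwise disjoint, and at most countably many are nonempty. The functions $\kappa_J^\pm$ are Lebesgue measurable, because their strict sublevel sets are projections of Borel sets. An application of (N) completes the proof. □

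At the two ends of the range of $q$ the answer is more explicit.

**Corollary 2.1.** *Assume (2.5), (i) and (ii) with $q=1$, as for the $L_1$ and Huber losses. Then*
$$\kappa^-=\inf\sum_{i\in M}|v_i|^r\le m_1^-, \tag{2.17}$$
*where the infimum runs over all $M\subset N$ and $v\in V$ with $\|v\|=1$ such that*
$$\sum_{i\notin M}\operatorname{sgn}(v_i)\,w_i\le\sum_{i\in M}|w_i|\qquad\text{for all }w\in V. \tag{2.18}$$
*For almost every design with $m_1^->p$ we have $\lim B(a,T_n)<m_1^-$.*

*Moreover, $\lim B(a,T_n)=\kappa^-$ for every design with the following property: if $w\in V\setminus\{0\}$ vanishes on a set of rank $p-1$, then none of the signed sums $\sum\pm w_i$ is zero.*

**Proof.** Let $(M,v)$ satisfy (2.18). Put $\eta_i=v_i$ on $M$ and $\eta_i=0$ elsewhere. For $w\in V$,
$$\sum_i|\eta_i-v_i+w_i|\ge\sum_{i\in M}|w_i|+\sum_{i\notin M}\big(|v_i|-\operatorname{sgn}(v_i)w_i\big)\ge\sum_i|\eta_i-v_i|.$$
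Thus $v\in\Pi_1(\eta)$, and $S_r(\eta)=\sum_M|v_i|^r$.

Conversely, let $v\in\Pi_1(\eta)$, scaled so that $\|v\|=1$, and put $M=\{i:v_i(\eta_i-v_i)\ge0\}$. On $M$ we have $|v_i|\le|\eta_i|$. Outside $M$ the residual is nonzero and has sign $-\operatorname{sgn}(v_i)$. The derivative of the criterion at $v$ in the direction $-w$ is nonnegative, which gives (2.18). This proves the equality in (2.17).

Now take $M_0$ and $v^0$ attaining $m_1^-$, and let $\eta$ equal $v^0$ on $M_0$ and zero elsewhere. The vector $v^0$ fits $\eta$ at least as well as $0$ does, so $\Pi_1(\eta)$ has a nonzero member. Rescale and apply the preceding paragraph. The resulting sum $\sum_M|v_i|^r$ has at most $m_1^-$ nonzero terms, each at most 1. For almost every design no $v\in V$ has $p+1$ coordinates of modulus 1. The inequality is then strict if $m_1^->p$, and Theorem 2.3 applies.

For the last assertion it suffices to show that $\Pi_1(\eta)$ is always a single point. Otherwise this polytope has an edge. Let $v$ be a relative interior point of the edge, $w$ its direction, and $E=\{i:\eta_i=v_i\}$. The criterion is constant along the edge. Hence $w$ vanishes on $E$ and $\sum_{i\notin E}\operatorname{sgn}(\eta_i-v_i)w_i=0$. In any direction of $V$ vanishing on $E$, the criterion is affine near $v$, hence constant. Such a direction must be parallel to the edge, so $\operatorname{rk}E=p-1$. This contradicts the assumed property. □

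For $p\ge2$, the last property also holds for almost every design whose first column is an intercept. It excludes only the zeros of finitely many nonzero polynomials in the other entries.

**Corollary 2.2.** *Assume (2.5), (i) and (ii) with $q=0$, as for the Cauchy loss. For every design in general position, $\limsup B(a,T_n)\le2$. In the location model with $n\ge3$,*
$$\lim B(a,T_n)=2.$$

**Proof.** Take $v\in V$ with $\|v\|=1$ that vanishes at $p-1$ indices, and a set $E$ of size $p+1$ containing them. Put $\eta=v$ on $E$. By observation (b), the other coordinates can be chosen arbitrarily small with $\Pi_0(\eta)=\{v\}$. Hence $\kappa^+\le2$.

In the location model the elemental fits are the values $\eta_j$, and $\pi_j=\prod_{i\ne j}|\eta_i-\eta_j|$. If $\eta_j$ is the strict maximum and $\eta_l$ the next largest value, then $\pi_l<\pi_j$, because $n\ge3$. A strict minimum is excluded in the same way. A selected value of modulus at least 1 thus requires two coordinates of modulus at least 1. Hence $\kappa^-\ge2$. □

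**Remark 2.4.** For the $L_1$ loss $m_*=m_1^-$. So under exponential tails (2.3) fails for almost every design with $m_*>p$.

A small example is $X=(1,1,1,2)^\top$. Corollary 2.1 gives, for both the $L_1$ and the Huber estimator,
$$\lim B(a,T_n)=\min\{3\cdot2^{-r},\ 1+2^{-r}\}.$$
Under normal errors this is $3/4$, although $m_*\ge1$ for both losses. By Corollary 2.2, (2.3) also fails for the Cauchy M-estimator of location under normal errors when $n\ge5$, since there $m_*=\lceil n/2\rceil$.

The last step of the proof in [5] needs $\ln(1-F(K'a))\sim\ln(1-F(a))$, and this does not follow from (2.2).

## 3. Tail behavior of one-step and $k$-step versions

Let $T_n^{(0)}$ be an initial estimator. Following Jurečková and Portnoy [6], obtain $T_n^{(k)}$ from $T_n^{(k-1)}$ by adding a Newton–Raphson correction, which is omitted when its length exceeds a fixed constant. We use only the resulting bound
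$$\|X(T_n^{(k)}-T_n^{(0)})\|\le C_k, \tag{3.1}$$
where $C_k$ is not random.

Theorem 3.2 of [5] compares the tails of $T_n^{(k)}$ and $T_n^{(0)}$ in the location model, on the logarithmic scale. Part (i) below is the same argument in regression. Part (ii) compares the probabilities themselves, and applies to Student, logistic and Laplace errors. Write $Q_k(a)=P_\beta\{\|X(T_n^{(k)}-\beta)\|>a\}$.

**Theorem 3.1.** *Assume (3.1).*

*(i) If $0<F<1$ and (2.2) holds, then $B(a,T_n^{(k)})$ and $B(a,T_n^{(0)})$ have the same lower limit and the same upper limit.*

*(ii) If $\ln f$ is Lipschitz on $\mathbb R$ and $T_n^{(0)}$ is regression equivariant, there is $K<\infty$ such that*
$$K^{-1}Q_0(a)\le Q_k(a)\le KQ_0(a)\qquad\text{for all }a\ge C_k.$$

**Proof.** By (3.1),
$$Q_0(a+C_k)\le Q_k(a)\le Q_0(a-C_k).$$
Together with (2.2), this gives (i).

For (ii) it suffices to prove $Q_0(a)\le KQ_0(a+C_k)$ for $a\ge0$. Put $v(y)=XT_n^{(0)}(y)$, and let $\ell$ be the Lipschitz constant of $\ln f$. For each $i$ with $x_i\ne0$ and each sign $s$, fix $w\in V$ with $sw_i=C_k$. The density of $U+w$ is at most $\exp(\ell\sum_j|w_j|)$ times that of $U$. By equivariance,
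$$P(sv_i(U)>a)=P(sv_i(U+w)>a+C_k)\le\exp\Big(\ell\sum_j|w_j|\Big)\,Q_0(a+C_k).$$
Summing over $i$ and $s$ completes the proof. □

**Corollary 3.1.** *Let $T_n^{(0)}$ be an M-estimator satisfying the assumptions of Theorem 2.1, 2.2 or 2.3. The conclusion of that theorem then holds for every $T_n^{(k)}$ satisfying (3.1), whatever score is used in the iterations. In particular, if $T_n^{(0)}$ is the Cauchy M-estimator, then*

*(i) under algebraic tails and for $d\ge3$, $\lim B(a,T_n^{(k)})$ is given by (2.8);*

*(ii) under exponential tails and for a design in general position, $\limsup B(a,T_n^{(k)})\le2$.*
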